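# THE IMPUTATION HORIZON OF A CHAOTIC TIME SERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A missing block in a deterministic time series is fixed by the dynamics, but an imputation method must learn those dynamics from the same finite record. This paper determines how long a block can be recovered. For a record of length $T$ produced by a typical unknown $C^r$ map with a chaotic attractor, the critical length is $(r/h)\log T$, where $h$ is the Kolmogorov–Sinai entropy. Below this length, ridge readouts followed by a path search restore the block with polynomially small error. Above it, every method makes a mean error bounded away from zero. The dimension of the attractor does not enter the formula, and neither uniform hyperbolicity nor mixing is assumed. We also find the exact limiting probability of recovering a gap when snapshots are missing at random, and show that the threshold disappears if one component of each snapshot survives.

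## 1 INTRODUCTION

Sensors often fail together, and a multivariate record then loses all of its components over an interval. A natural remedy is to regard the record as a trajectory, learn the system that generated it, and use that system to restore the lost values. The paper *Layer-Varying Deep Reservoir Computing Architecture* (Anonymous) does this with a cascade of echo state networks, called DL-DRCN. Its analysis assumes that an input channel is available throughout the gap and that each reservoir can approximately realize the ground truth. Simultaneous loss of input and target is left open there.

Behind this program lies a question that does not depend on the architecture: how long a gap does the record determine? The usual expectation comes from forecasting. On an attractor of dimension $D$, a $C^r$ map is learned to accuracy about $T^{-r/D}$, and errors grow at the top Lyapunov rate $\lambda_1$. This suggests a horizon of $r\log T/(D\lambda_1)$. We show that imputation obeys a different law and reaches further.

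**Our contributions.** (1) We give an algorithm that recovers gaps of length $c\log T$ for every $c<r/h$, without knowing the map, its entropy or its attractor dimension. (2) We prove that no method recovers them for $c>r/h$. Filling a gap of length $n$ therefore takes a record of length $e^{(h/r+o(1))n}$. (3) We derive the corresponding sharp law for randomly missing snapshots. (4) We show that one surviving component per snapshot, even an adversarially chosen one, permits every $c$.

## 2 RELATED WORKS

Reservoirs have been used to infer unmeasured variables (Lu et al., 2017) and to fill sparse records (Yeo, 2019). Tran & Ward (2017) prove exact recovery from corrupted data for polynomial vector fields. Embedding theorems (Sauer et al., 1991), including a recent version with erased coordinates (Choi, 2026), say when measurements distinguish the states of a fixed system. None of these quantifies the data needed to bridge a blackout in a system known only to be smooth.

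Two works are closest to ours. Paparella (2005) joins the ends of a gap by an approximate orbit of a learned model. He aims at plausible surrogates, regards recovery of wide gaps as impractical, and asks how the problem depends on the width. We adopt his path formulation. Viswanath et al. (2013) argue from the theorem of Ornstein & Weiss (1993) that prediction is limited to $(\log T)/h$ steps, because longer segments have no look-alike in the record. Our threshold is $r$ times larger. The forecasting scale quoted above is due to Farmer & Sidorowich (1988). We know of no earlier proof of either half of our threshold.

Several techniques are borrowed. The readouts use polynomial features, as in Gauthier et al. (2021), with a dictionary rule and determinant argument from Engel et al. (2004) and Abbasi-Yadkori et al. (2011). Matching an imputation to the observed distribution appears in Huang et al. (2024). Our covering arguments follow Ruelle (1978) and Ledrappier (1981), and the shrinking tubes follow Mañé (1981). The recurrence lemma adapts Kontoyiannis (1998) and is related to Barreira & Saussol (2001). Perturbing a map along a finite orbit to obtain prevalence is in the spirit of Kaloshin & Hunt (2007). Lemma B.2 is the dimension identity predicted by Kaplan & Yorke (1979) and proved for random maps by Ledrappier & Young (1988). We prove the version we need and use it only as a tool.

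## 3 BACKGROUND: IMPUTATION FOR UNKNOWN CHAOTIC SYSTEMS

### 3.1 TIME SERIES AS TRAJECTORIES

**Notations.** Let $\mathcal X=[0,1]^d$, and let $d,r\ge2$ be integers. Let $\mathcal D\subset C^r(\mathcal X,\mathbb R^d)$ be the open set of embeddings of $\mathcal X$ into its interior. The record is $x_0,\dots,x_T$, with $x_{t+1}=f(x_t)$ and $f\in\mathcal D$. Put $\ell=\log T$. Throughout, $T\to\infty$ along powers of two, and *whp* means with probability tending to one.

An *imputer* is any sequence of Borel maps from the observed entries and their positions to a complete series $(\hat x_t)$. A *$\delta$-chain* of $f$ is a sequence $y_0,\dots,y_n\in\mathcal X$ with $|y_{j+1}-f(y_j)|\le\delta$. We write $\operatorname{emp}(y)$ for the empirical measure of $y_0,\dots,y_{n-1}$, and $\operatorname{sep}(y)=\min_{j\ne j'}|y_j-y_{j'}|$.

**Missing scenarios.** Masks are independent of the record. In the *gap scenario* with parameters $(n,p)$, a time $a$ is uniform on $\{0,\dots,T-n\}$. The snapshots $x_a,x_{a+n}$ are observed and those between them are missing. Every other snapshot is observed independently with probability $p=p_T=T^{-o(1)}$. Block missing is the case $p=1$. We call $z_j=x_{a+j}$, $0\le j\le n$, the *window*, and set
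$$\operatorname{err}=\frac1n\sum_{0<j<n}|\hat x_{a+j}-z_j|.$$

**Definition 3.1.** A **chaotic source** for $f$ is a pair $(\mu,\pi)$. Here $\mu$ is an ergodic SRB measure with a positive Lyapunov exponent and no zero exponent. The law $\pi\ll\mathrm{Leb}$ of $x_0$ admits a coupling $(x_0,\tilde x_0)$ in which $\tilde x_0$ has a density with respect to $\mu$, and $|x_t-\tilde x_t|\to0$ exponentially almost surely, where $\tilde x_t=f^t\tilde x_0$.

Every such $\mu$ has such a $\pi$, by absolute continuity of stable manifolds (Pugh & Shub, 1989). For a uniformly hyperbolic attractor, any density on its basin qualifies. In particular, a nonempty open set of maps has chaotic sources.

**Definition 3.2** (Hunt et al., 1992). A Borel set in $C^r(\mathcal X,\mathbb R^d)$ is **shy** if some compactly supported probability measure vanishes on all of its translates. A property holds for **prevalent** $f$ if it fails only within a shy set.

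Countable unions of shy sets are shy, and shy sets have empty interior.

### 3.2 ERGODIC PROPERTIES OF A SOURCE

Let $\lambda_1\ge\dots\ge\lambda_d$ be the exponents of $\mu$. Let $S$ be the piecewise linear function on $[0,d]$ with $S(q)=\lambda_1+\dots+\lambda_q$ at integers. Since $f$ extends to a diffeomorphism of the sphere, the following results apply.

**(F1)** The entropy is $h=\sum_q\lambda_q^+=\max S$ (Ledrappier & Young, 1985). Ruelle's inequality for $f^{-1}$ then gives $S(d)\le0$. Hence there is a unique $D\in(1,d]$ with $S(D)=0$.

**(F2)** For each $\zeta>0$ there are measurable matrices $\Theta(x)$ and a measurable $\Lambda(x)\ge1$ with $\|\Theta^{\pm1}\|\le\Lambda$ and $\Lambda\circ f^{\pm1}\le e^\zeta\Lambda$, such that $\Theta(fx)Df(x)\Theta(x)^{-1}$ is block diagonal. There is one block for each distinct exponent $\lambda$, with singular values in $[e^{\lambda-\zeta},e^{\lambda+\zeta}]$ (Barreira & Pesin, 2007).

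**(F3)** Almost everywhere, $\log\mu(B(x,s))/\log s$ tends to a constant $D_1>0$ as $s\to0$. For each $\theta>0$ there are a finite-entropy partition $\mathcal P$ and $b>0$ such that, for large $k$, the atoms of $\bigvee_{|j|\le k}f^{-j}\mathcal P$ of diameter at most $e^{-bk}$ have total measure at least $1-\theta$ (Barreira et al., 1999). Also $D_1\le D$ (Ledrappier, 1981).

**(F4)** For a finite partition $\mathcal Q$, the length-$k$ name of almost every point first recurs after $e^{(h(\mathcal Q)+o(1))k}$ steps (Ornstein & Weiss, 1993; Shields, 1996). For almost every $x$,
$$\lim_{b\to0}\liminf_n-\tfrac1n\log\mu\{y:|f^jy-f^jx|\le b,\ 0\le j\le n\}=h$$
(Brin & Katok, 1983).

## 4 AN OPTIMAL IMPUTER AND ITS HORIZON

### 4.1 IMPUTATION ALGORITHM

The method learns a one-step model that recognizes where it is reliable. Among the paths of this model that join the two ends of the gap, it selects the one that looks most typical.

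**Certified readouts.** A *level-$i$ cube* is a half-open dyadic cube $Q$ of side $s=2^{-i}$. For $y\in Q$, let $\chi(y)$ list the monomials of degree less than $r$ in $y-c_Q$, where $c_Q$ is the lower corner of $Q$. Start with $G_Q=s^{2r}I$ and scan the fully observed transitions $(x_t,x_{t+1})$ in time order. If $x_t\in Q$ has *leverage* $\chi(x_t)^\top G_Q^{-1}\chi(x_t)>1$, then *keep* $t$ and add $\chi(x_t)\chi(x_t)^\top$ to $G_Q$. After the scan, define the ridge readout
$$\hat f(y)=\sum_{t\text{ kept},\ x_t\in Q}x_{t+1}\,\chi(x_t)^\top G_Q^{-1}\chi(y),\qquad y\in Q. \tag{1}$$
A point is *certified* if its final leverage is at most $4$.

**Path selection.** A path with $y_0=x_a$ and $y_n=x_{a+n}$ is *admissible* if:

- its other points lie on the grid of mesh $s^r/\lceil\ell\rceil$ in $[0,1)^d$;
- for $j<n$, the point $y_j$ is certified and $|y_{j+1}-\hat f(y_j)|\le\ell s^r$;
- it matches any entries observed inside the gap to within $\ell s^r$.

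Let $\hat\mu$ be the empirical measure of the complete snapshots and $W_1$ the Wasserstein distance. Define
$$\operatorname{score}(y)=W_1(\operatorname{emp}(y),\hat\mu)+\ell^{-1}\log^+\big(1/\operatorname{sep}(y)\big).$$

---

**Algorithm 1** Imputation by certified bridges

**Input:** the observed record, the smoothness $r$, a margin $\alpha\in(0,1)$

1. Choose the largest $i\le\log_2T$ for which at most $T^{1-\alpha}$ level-$i$ cubes suffice to cover half of the complete snapshots.
2. Train the readouts (1) at level $i$.
3. Between consecutive complete snapshots, output an admissible path of least score. Fill any remaining entries with zeros.

---

Each point has $O(\ell^{2d})$ admissible successors. A gap of length $O(\ell)$ thus requires examining at most $T^{O(\log\log T)}$ paths.

### 4.2 ANALYSIS OF THE HORIZON

**Proposition 4.1** (Unique bridges). *For prevalent $f$ and every chaotic source, let $\tau>0$ and $n/\ell\to c\in(0,\infty)$. Consider the $T^{-\tau}$-chains with $y_0=z_0$ and $y_n=z_n$.*

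*(i) If $ch<\tau D$, there are $\varepsilon>0$ and a weak neighborhood $\mathcal U$ of $\mu$ such that, whp, all these chains with $\operatorname{emp}(y)\in\mathcal U$ and $\operatorname{sep}(y)>T^{-\varepsilon/2}$ satisfy $\max_j|y_j-z_j|\le2T^{-\varepsilon}$.*

*(ii) For any $c$, there is $\varepsilon>0$ such that, whp, the same bound holds for all these chains in which each $y_j$ is within $T^{-\tau}$ of $z_j$ in some coordinate.*

*Proof.* As in Shannon's random coding argument, we show that about $e^{hn}$ typical chains leave $z_0$, and that under a random perturbation of $f$ each wrong one reaches $z_n$ with probability at most about $T^{-\tau D}$. Appendix B gives the full argument. $\square$

**Theorem 4.2** (Imputation horizon). *Consider the gap scenario with $p_T=T^{-o(1)}$ and $n/\log T\to c\in(0,\infty)$.*

*(a) For prevalent $f$, every chaotic source and every $c<(1-\alpha)r/h$, there is $\varepsilon>0$ such that Algorithm 1 satisfies*
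$$\mathbb P\Big(\max_{0<j<n}|\hat x_{a+j}-x_{a+j}|\le T^{-\varepsilon}\Big)\to1.$$

*(b) Fix any imputer and any such sequence $p_T$. For prevalent $f$, every chaotic source and every $c>r/h$, there is $\gamma>0$ such that*
$$\mathbb P(\operatorname{err}\le\gamma)\to0.$$

*(c) If one component of each snapshot inside the gap is revealed, chosen in any manner, then (a) holds for every $c$.*

*Proof.* The readouts reach accuracy $T^{-(1-\alpha)r/D+o(1)}$, so $D$ cancels in the condition of Proposition 4.1. Parts (a) and (c) are proved in Appendix C. For (b), we perturb $f$ at the two ends of the gap, on sets that the rest of the record never visits. See Appendix D. $\square$

The exceptional set in (b) must depend on the imputer, since an imputer could have one particular map built in.

**Corollary 4.3** (Random missing). *Keep each snapshot independently with probability $p=u/\log T$, where $u>0$. Let $P_T$ be the probability that a uniformly chosen time lies in a gap, with observed ends, that is imputed with $\operatorname{err}\le1/\log T$. Put $\Psi(x)=1-(1+x)e^{-x}$. For prevalent $f$ and every chaotic source, Algorithm 1 has*
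$$\liminf P_T\ge\Psi\big((1-\alpha)ur/h\big).$$
*For any imputer, prevalent $f$ and every chaotic source, $\limsup P_T\le\Psi(ur/h)$.*

*Proof.* The probability that $a,a+n$ are consecutive observed times and the chosen time lies in $[a,a+n)$ is $np^2(1-p)^{n-1}/(T+1)$. Given $n$, this is exactly the gap scenario. The step density of $n/\ell$ converges to $u^2ce^{-uc}$ and has an integrable majorant. Apply Theorem 4.2 with $n=\lceil c\ell\rceil$ and integrate over $c$. $\square$

## 5 COMPARISON WITH FORECASTING

The horizon exceeds the classical forecasting scale by the factor $D\lambda_1/h$. This factor is always greater than one, because $D$ exceeds the number of positive exponents.

The gain can be much larger than that of forecasting from both ends. Take $d=20$ with exponents $\pm1$ once each and $\pm0.1$ nine times each, so that $D=20$ and $h=1.9$. The forward and backward forecasting scales add up to $0.1\,r\log T$, whereas the imputation horizon is about $0.53\,r\log T$.

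## 6 CONCLUSION

The length of blackout that a chaotic record can repair is set by smoothness divided by entropy. Linear readouts combined with a two-sided search attain this limit, and no choice of depth, width or architecture exceeds it.

**Limitations and future works.** The results are asymptotic and concern noiseless records whose complete snapshots give the full state. Sampled flows, such as the Rössler system, have a zero exponent and are not covered. The critical case $c=r/h$ remains open, as does a search procedure fast enough for practical use.

## A ESTIMATES ALONG A TYPICAL WINDOW

A map in $\mathcal D$ *has constant* $L\ge2$ if it is $L$-bi-Lipschitz, its derivative is $L$-Lipschitz, and its $C^r$ norm is at most $L$. Fix such an $f$ and a source. Let $n/\ell\to c\in(0,\infty)$, and let $a$ be uniform on $\{0,\dots,N_T\}$, independently of $(x_0,\tilde x_0)$, for any $N_T\ge\ell^2$. The mean ergodic theorem and Definition 3.1 give:

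**(T1)** The law of $\tilde x_a$ tends to $\mu$ in total variation.

**(T2)** For each fixed $A$, whp $a\ge2\ell^{3/2}$ and $|x_t-\tilde x_t|\le T^{-A}$ for all $t\ge\ell^{3/2}$.

A deterministic shift of $a$ by $O(\ell)$ changes its law by $o(1)$. Our conditions on exponents are strict, so factors $T^{o(1)}$ in radii are absorbed without comment.

**Lemma A.1** (Isolation and covering). *Let $\sigma,\varepsilon>0$.*

*(i) If $0<\nu<\sigma D_1$, then whp $|x_t-x_a|>T^{-\sigma}$ for all $t\ge0$ with $0<|t-a|\le T^\nu$.*

*(ii) Whp $|x_t-z_j|>T^{-\varepsilon}$ for all $0\le j\le n$ and all $t\ge0$ with $t\ne a+j$ and $|t-a|\le2\ell^2$.*

*(iii) Some deterministic family of at most $T^{\sigma D_1+\varepsilon}$ balls of radius $T^{-\sigma}$ covers the window whp.*

*Proof.* (i) Put $s=T^{-\sigma}$ and $R=T^\nu$. We first treat the two-sided orbit of $x\sim\mu$.

*Short returns.* Take a grid partition $\mathcal Q$ with $h(\mathcal Q)>0$ whose boundaries have $u$-neighborhood of measure $O(\sqrt u)$. Almost every translate of a fine grid works, because the average of that measure over translates is $O(u)$. Let $k=\lfloor\sigma\ell/(2\log L)\rfloor$. Whp the first $k$ iterates of $x$ stay more than $2\sqrt s$ from the boundaries. A return to $B(x,2s)$ then repeats the length-$k$ name. By (F4), applied to $f$ and $f^{-1}$, whp there is no such return at times $0<|j|\le A\ell$, for any fixed $A$.

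*Long returns.* Fix $\theta>0$. By (F3), choose $\mathcal P$ and $k\asymp\ell$ so that the atom $P(x)$ of $\bigvee_{|j|\le k}f^{-j}\mathcal P$ has diameter at most $s$ with probability at least $1-\theta$. Let $\mathcal F=\bigvee_{j>k}f^{-j}\mathcal P$. Both $-\log\mu(P(x))$ and $-\log\mu(P(x)\mid\mathcal F)(x)$ equal $2kh(\mathcal P)+o(k)$ in probability. For the first, this is the Shannon–McMillan theorem. The second is a Birkhoff sum by the chain rule. So, for any $\varepsilon'>0$, the set $Z$ of points with
$$\operatorname{diam}P(x)\le s,\qquad\mu(B(x,4s))\le s^{D_1}T^{\varepsilon'},\qquad\mu(P(x)\mid\mathcal F)(x)\le T^{\varepsilon'}\mu(P(x))$$
has measure at least $1-\theta-o(1)$.

For $j>2k$, the atom $P(f^jx)$ is $\mathcal F$-measurable. If it meets $Z$, fix a point $y$ of the intersection. The conditions $x\in Z$ and $|x-f^jx|\le2s$ then force $P(x)\subset B(y,4s)$. Summing conditional probabilities over such atoms gives
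$$\mu\{x\in Z:f^jx\in Z\cap B(x,2s)\}\le s^{D_1}T^{2\varepsilon'}.$$
By invariance the same holds for $-j$. For small $\varepsilon'$, the sum over $2k<|j|\le2R$ is $o(1)$. Hence
$$Z'=\{x\in Z:f^jx\notin Z\cap B(x,2s)\text{ for }0<|j|\le2R\}$$
has measure at least $1-\theta-o(1)$.

It remains to exclude returns through $Z^c$. For each $y$, at most one $j$ with $|j|\le R$ has $f^jy\in Z'\cap B(y,s)$. Invariance therefore yields
$$\sum_{|j|\le R}\mu\{x\in Z':f^jx\notin Z,\ |f^jx-x|\le s\}\le\mu(Z^c).$$
The total return probability is at most $2\theta+o(1)$, and $\theta$ is arbitrary.

*Transfer.* Apply this with $(4s,2R)$, together with (T1) and (T2). Whp $a$ belongs to the set $I$ of times $u\ge\ell^{3/2}$ such that $|x_t-x_u|>2s$ whenever $t\ge\ell^{3/2}$ and $0<|t-u|\le2R$. For each $t<\ell^{3/2}$, at most one $u\in I$ has $|t-u|\le R$ and $|x_t-x_u|\le s$. This excludes only $O(\ell^{3/2})=o(N_T)$ further values of $a$.

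(ii) Given a violating pair, advance both times by at most $\varepsilon\ell/(2\log L)$ steps, so that $j$ becomes one of boundedly many prescribed values. The distance is then at most $T^{-\varepsilon/2}$. Apply (i) at those values.

(iii) Let $s=T^{-\sigma-\varepsilon'}$. By (F3), the points with $\mu(B(x,s/4))\ge s^{D_1}T^{-\varepsilon'}$ have measure $1-o(1)$. A maximal packing covers them by at most $s^{-D_1}T^{\varepsilon'}$ balls of radius $s/2$. Whp the doubled balls contain $z_j$ at any bounded number of prescribed indices. Their first $\varepsilon'\ell/\log L$ images lie in balls of radius $T^{-\sigma}$ and cover the remaining indices. Take $\varepsilon'$ small. $\square$

**Lemma A.2** (Volumes of tubes). *Let $\delta=T^{-\tau}$ and $\tau,\varepsilon,\varepsilon_0,\theta>0$.*

*(i) Whp, for every $0\le m\le n$,*
$$\mathrm{Leb}\{w:|f^jw-z_{m+j}|\le T^{-\varepsilon_0}\ (0\le j\le n-m),\ |f^{n-m}w-z_n|\le\delta\}\le\delta^DT^\varepsilon.$$

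*(ii) For all small $b>0$, whp there is $B\subset\{0,\dots,n\}$ with $|B|\le\theta n$ such that*
$$\mathrm{Leb}\{w:|f^jw-z_j|\le2be^{-\operatorname{dist}(j,B^c)}\ (0\le j\le n),\ |w-z_0|\le\delta,\ |f^nw-z_n|\le\delta\}\le\delta^de^{-hn}T^\varepsilon.$$
*Here $B^c$ is the complement within the index range.*

*Proof.* Call $J$ a *break* if $J\in\{0,d\}$ or $\lambda_J>\lambda_{J+1}$. Take (F2) with $\zeta$ small, and write $\Theta_j,\Lambda_j$ for the values along a $\mu$-typical orbit $f^jx$. We claim that there is $\beta>0$ with the following property. If all points $w$ of a Borel set $W$ satisfy $|f^jw-f^jx|\le\beta\Lambda_j^{-2}$ for $0\le j\le k$, then for each break $J$,
$$\mathrm{Leb}(W)\le C(\Lambda_0\Lambda_k)^{2d}(\operatorname{diam}W)^{d-J}(\operatorname{diam}f^kW)^Je^{-(S(J)-(d+1)\zeta)k}. \tag{2}$$

The case $J=0$ is trivial. Otherwise, work in the coordinates $\Theta_j$. Differences of orbits from $W$, and tangent vectors along them, evolve by the block diagonal matrices plus errors of norm at most $e^\zeta L\beta$. For small $\beta$, these matrices preserve the cone $|v''|\le|v'|$ in $\mathbb R^J\oplus\mathbb R^{d-J}$.

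Slice $\Theta_0W$ parallel to $\mathbb R^J$. On a slice, apply $\Theta_kf^k\Theta_0^{-1}$ and project to $\mathbb R^J$. This map is injective, since differences stay nonzero and inside the cone. Its derivative is a product of $k$ upper blocks, each perturbed by $O(\beta)$. For small $\beta$, its Jacobian is therefore at least $e^{(S(J)-(d+1)\zeta)k}$. The area formula and Fubini's theorem give (2).

We apply (2) along $\tilde x_a,\dots,\tilde x_{a+n}$. By (T2), the distance to the window is negligible compared with all radii involved. By (T1), whp $\max_j\Lambda_j\le e^{2\zeta n}$.

For (i), choose $\zeta$ small in terms of $\varepsilon,\varepsilon_0,c$. Then (2) bounds the volume by $\delta^Je^{-S(J)(n-m)}T^\varepsilon$ at every break. The function $S$ is affine between two consecutive breaks enclosing $D$, and $S(D)=0$. A weighted geometric mean of those two bounds is $\delta^DT^\varepsilon$.

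For (ii), choose $\Lambda_*$ with $\mu(\Lambda>\Lambda_*)<\theta/2$, and put $B=\{j:\Lambda_j>\Lambda_*\}$. Whp $|B|\le\theta n$. Since $\Lambda_j\le\Lambda_*e^{\zeta\operatorname{dist}(j,B^c)}$, inequality (2) applies when $\zeta\le1/2$ and $3b\le\beta\Lambda_*^{-2}$. Take $J$ to be the number of positive exponents, so that $S(J)=h$. $\square$

For $\kappa\ge0$ and an integer $k\ge1$, define the *cost*
$$\varphi^F_{\kappa,k}(y)=\frac1k\Big[C_d+\sum_{q=1}^d\log^+\big(e^{\kappa k}\,\mathrm{sv}_q(DF^k(y))\big)\Big],$$
where $\mathrm{sv}_q$ are the singular values and $C_d$ is a large dimensional constant. The cost of a chain $y_0,\dots,y_N$ is $\sum_{j<N}\varphi^F_{\kappa,k}(y_j)$. By Oseledets' theorem,
$$\lim_{k\to\infty}\int\varphi^f_{\kappa,k}\,d\mu=\sum_q(\lambda_q+\kappa)^+=\max_{0\le q\le d}\big(S(q)+\kappa q\big). \tag{3}$$
This equals $h$ at $\kappa=0$, and equals $\kappa D$ at $\kappa=-\lambda_{\lceil D\rceil}>0$.

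**Lemma A.3** (Counting chains). *Given $L,\kappa,k$, there are $C,u_*>0$ with the following property. Let $F$ have constant $L$, and let $N\ge k$ and $\delta e^{\kappa N}\le u_*$. The $N$-step $\delta$-chains of $F$ that start in a given ball of radius $\delta e^{\kappa N}$ and cost at most $HN$ fall into at most $Ce^{HN}$ classes. Within a class, $|y_j-y'_j|\le C\delta e^{\kappa(N-j)}$ for all $j$.*

*Proof.* At time $j$, use a grid of side $u_j=kL^k\delta e^{\kappa(N-j)}$. For each chain, some residue $j_0$ modulo $k$ satisfies $\sum_{j\equiv j_0,\,j<N}k\varphi(y_j)\le HN$. Label the chain by $j_0$ and by its cells at the times $j\equiv j_0$. Equal labels give the stated closeness, and there are boundedly many choices of $j_0$ and the first cell.

Let $Q$ be a cell at time $j$, and let $y$ be any point of $Q\cap\mathcal X$. For small $u_*$, every $k$-step chain from $Q$ ends within $2u_{j+k}$ of $F^k(y)+DF^k(y)(Q-y)$. Thus $Q$ has at most $e^{k\varphi(y)}$ successor cells. A walk that chooses successors uniformly gives each of our labels probability at least $e^{-HN}$, given its start. The count follows. $\square$

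## B RANDOM PERTURBATIONS AND UNIQUE BRIDGES

**The probe.** For each dyadic cube $Q$, let $\psi_Q$ be a rescaling of one smooth bump, equal to $1$ on $Q$ and supported in the concentric triple $Q^*$. Put
$$g=\sum_{i\ge1}A_i\sum_{Q\text{ of level }i}\xi_Q\psi_Q,\qquad A_i=\eta\,i^{-2}2^{-ri},$$
with the $\xi_Q$ independent and uniform on $[-1,1]^d$. The law of $g$ has compact support in $C^r$, and $\|g\|_{C^r}=O(\eta)$.

Cover $\mathcal D$ by countably many balls, each having a triple that consists of maps with a common constant $L$. For each ball, choose $\eta\le1$ so that $\|g\|_{C^r}$ is less than its radius. To prove shyness within that ball, it suffices to treat $f=f_0+g$ when all possible values of $f$ have constant $L$.

Suppose that Borel events $E_T$ have probability at most $T^{-b+o(1)}$, with $b>0$, for every such $f_0$ and with $x_0$ uniform on $\mathcal X$. Since $T$ runs through powers of two, Markov's inequality and Borel–Cantelli give
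$$\mathbb P(E_T\mid f)\le T^{-b+o(1)}\quad\text{for prevalent }f. \tag{4}$$
The probability then tends to zero under every initial law $\pi\ll\mathrm{Leb}$. The events below involve only rational parameters and $O(\ell)$ values of $n$, and do not refer to $\mu$. One prevalent set therefore serves all parameters and all sources.

**Regular windows.** In the next two lemmas, $a$ is uniform on the short range $\{0,\dots,\lceil\ell^2\rceil\}$. Fix rationals $0<\varepsilon<\tau$ and $v,H>0$, and an integer $k$. Put $\rho=T^{-\varepsilon}$ and $\delta=T^{-\tau}$. The window is *regular* if:

**(R1)** $|x_t-z_j|>\sqrt\rho$ whenever $0\le j\le n$, $0\le t\le a+n$ and $t\ne a+j$;

**(R2)** the sets of Lemma A.2(i), with radii $\sqrt\rho$ and $\ell\delta$, all have volume at most $T^{-v}$.

For any source with $v<\tau D$, the window is regular whp, by Lemmas A.1 and A.2. A chain *merges* with the window if $|y_n-z_n|\le\delta$ and $\max_j|y_j-z_j|>\rho$.

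**Lemma B.1** (Resampling). *Let $n=O(\ell)$. Under the probe, the probability that the window is regular and a $\delta$-chain $y$ of the following kind merges with it is at most:*

*(i) $e^{Hn}T^{-v+(r+1)d\varepsilon+o(1)}$, for chains with $|y_0-z_0|\le\delta$, $\operatorname{sep}(y)>\sqrt\rho$ and $\varphi^f_{0,k}$-cost at most $Hn$;*

*(ii) $T^{-v+(r+1)d\varepsilon+o(1)}$, when $y$ is the window of $f$ from an independent copy of $(x_0,a)$ and satisfies (R1);*

*(iii) $T^{-\tau+(d+1)(d+r)\varepsilon+o(1)}$, for chains with $|y_0-z_0|\le\delta$ in which each $y_j$ is within $\delta$ of $z_j$ in some coordinate.*

*Proof.* Let $m<n$ be the last index with $|y_m-z_m|>\rho$. Then $|y_m-z_m|\le L(\rho+\delta)\le2L\rho$.

(i) Use the first level $i$ at which $\operatorname{diam}Q^*\le\rho$, and let $Q\ni z_m$. By (R1), the record visits $Q^*$ only at time $a+m$, up to time $a+n$. The chain never visits $Q^*$: the point $y_m$ is more than $\rho$ from $z_m$, and its other points are more than $\sqrt\rho-2L\rho$ from $z_m$.

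Fix $(m,Q)$, at the price of a factor $T^{d\varepsilon+o(1)}$. Condition on everything except $\xi_Q$, and let $f^\circ$ be the map with $\xi_Q=0$. On the event, $z_0,\dots,z_m$ are determined by $f^\circ$, and
$$z_{m+1}=f^\circ(z_m)+A_i\xi_Q.$$
Moreover, $y$ is a chain of $f^\circ$. Its $f^\circ$-cost is at most $(H+o(1))n$, since $\|f-f^\circ\|_{C^1}\to0$ uniformly. By Lemma A.3 with $\kappa=0$, it lies in one of $e^{Hn}T^{o(1)}$ classes that do not depend on $\xi_Q$.

Take two values of $\xi_Q$ that realize the event with the same class. Their segments $z_{m+1},\dots,z_n$ avoid $Q^*$, so each is an orbit segment of both maps. The segments stay within $2\rho+C\delta\le\sqrt\rho$ of each other and end within $(C+2)\delta\le\ell\delta$. Property (R2) for one such value therefore confines $z_{m+1}$, for all such values, to a set of volume at most $T^{-v}$. Each class has probability at most $T^{-v}(2A_i)^{-d}=T^{-v+rd\varepsilon+o(1)}$.

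(ii) By (R1) for the second window, the whole second orbit, up to the end of that window, avoids $Q^*$. So $y$ is determined by the conditioning, and the argument above applies with a single class.

(iii) Since $|y_0-z_0|\le\delta$, we have $m>d$ for large $T$. For $m-d\le j\le m$, the bi-Lipschitz bounds give $\rho/C\le|y_j-z_j|\le C\rho$. Use the first level $i$ with $\operatorname{diam}Q^*<\rho/C$, and let $Q_j\ni z_j$. By (R1), the record visits each $Q_j^*$ only once up to time $a+n$, and $y_{m-d},\dots,y_m$ avoid them all.

Fix $m$ and these $d+1$ cubes, at the price of $T^{d(d+1)\varepsilon+o(1)}$, and condition on everything except their coefficients. Fix also one of the $O(\delta^{-d})$ cells of side $\delta$ containing $y_{m-d}$. This determines $y_{m-d},\dots,y_{m+1}$ to within $O(\delta)$. Reveal the $\xi_{Q_j}$ in order. Each gives a coordinate match at time $j+1$ with conditional probability $O(\delta/A_i)$. Multiplying these bounds proves (iii). $\square$

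**Lemma B.2.** *For prevalent $f$, every chaotic source has $D_1=D$.*

*Proof.* Suppose $D_1<D$. Take $\tau=1$, rationals with $D_1+(r+1)d\varepsilon<v<D$, and $n=\lceil c\ell\rceil$ for an integer $c>2d/h$. Let $E$ be the event that:

- the window is regular and (T2) holds with $A=1$;
- the densities $d\pi/d\mathrm{Leb}$ at $x_0$ and $d\,\mathrm{law}(\tilde x_0)/d\mu$ at $\tilde x_0$ are at most $R$;
- the set in (F4) around $\tilde x_a$, with radius $b$, has measure at most $e^{-hn/2}$;
- $z_n$ lies in a fixed union of $T^{D_1+o(1)}$ sets of diameter $\delta$, supplied by Lemma A.1(iii).

For $R$ large and $b$ small, eventually $\mathbb P(E)\ge1/2$. By Cauchy–Schwarz, two independent copies both satisfy $E$ and end within $\delta$ of each other with probability at least $T^{-D_1-o(1)}$.

In that case their windows either merge or remain $\rho$-close throughout. By (4) and Lemma B.1(ii), the first has probability at most $R^2T^{-v+(r+1)d\varepsilon+o(1)}$. The second has probability at most $Re^{-hn/2}$, because the law of $\tilde x_a$ restricted to $E$ is at most $R\mu$. Both bounds are polynomially smaller than $T^{-D_1}$, a contradiction. $\square$

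*Proof of Proposition 4.1.* For (i), choose rationals $\tau'<\tau$, $H>h$, $\varepsilon<\tau'$ and $v$ with
$$cH+(r+1)d\varepsilon<v<\tau'D.$$
By (3), choose $k$ with $\int\varphi^f_{0,k}\,d\mu<H$. Let $\mathcal U$ be the set of probability measures satisfying this same inequality. By Lemma B.1(i) with $\delta=T^{-\tau'}$, and by (4), whp no chain of the specified kind merges with the short-range window.

By (T1), the short-range and full-range experiments can be coupled so that their points $\tilde x_a$ coincide whp. By (T2), their windows then differ by at most $T^{-\tau}$. A chain violating the proposition for the full-range window would merge with the short-range one. This proves (i).

For (ii), use Lemma B.1(iii) with $(d+1)(d+r)\varepsilon<\tau'<\tau$ and any $v<\tau'D$, followed by the same coupling. $\square$

## C CONVERGENCE GUARANTEE OF ALGORITHM 1

We prove Theorem 4.2(a) and (c) for $f$ satisfying Proposition 4.1 and Lemma B.2. Let $M$ be an i.i.d. Bernoulli$(p)$ mask, independent of $a$ and of the record, that agrees with the actual mask outside $[a,a+n]$.

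**Step 1: the selected side is $s=T^{-(1-\alpha)/D+o(1)}$ in probability.** There are $(1+o(1))pT$ complete snapshots. By independence, a set of $o(T)$ times determined by the record contains $o(pT)$ of them, in probability.

If $\sigma D<1-\alpha$, Lemma A.1(iii) places all but $o(T)$ snapshots in $T^{1-\alpha}$ cubes of side $\asymp T^{-\sigma}$. This level passes the test in line 1.

If $\sigma D>1-\alpha$, choose $1-\alpha<\nu<\min(1,\sigma D)$. By Lemma A.1(i), all but $o(T)$ times share their cube with no other time within $T^\nu$ steps. A cube holds at most $2T^{1-\nu}$ such times, so $T^{1-\alpha}$ cubes hold $o(pT)$ of them. This level fails. The test is monotone in the level, and the claim follows.

**Step 2: certified points are predicted accurately.** Each kept time at least doubles $\det G_Q$. If there are $P$ features and $K$ kept times in $Q$, then $2^K\le(1+KPs^{-2r})^P$. Since $s\ge1/T$, we get $K=O(\ell)$.

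Taylor's theorem gives $f=\mathbf B\chi+e$ on $Q$, with $\|\mathbf B\|=O(1)$ and $|e|=O(s^r)$. By (1),
$$\hat f(y)-\mathbf B\chi(y)=-s^{2r}\mathbf BG_Q^{-1}\chi(y)+\sum_te(x_t)\,\chi(x_t)^\top G_Q^{-1}\chi(y).$$
For certified $y$, the first term is $O(s^r)$, and the squares of the weights in the sum add up to at most $4$. Hence $|\hat f(y)-f(y)|=O(\sqrt\ell\,s^r)$. In particular, every admissible path is a $2\ell s^r$-chain for large $T$.

**Step 3: the window is certified.** Fix $\sigma$ with $1-\alpha<\sigma D<1$, and a deterministic level of side at least $T^{-\sigma}$. The balls of Lemma A.1(iii) meet a family $\mathcal G$ of at most $T^{1-\varepsilon'}$ cubes of this level, for some $\varepsilon'>0$.

Run the scan with the mask $M$. Let $G^{(t)}$ be its state after the transitions that end before time $t$. Call $t<T$ *uncovered* if $x_t\in\bigcup\mathcal G$ has leverage greater than $1$ for $G^{(t)}$. Given the record and the mask before $t$, the event $M_t=M_{t+1}=1$ has probability $p^2$. If it occurs at an uncovered time, then $t-1$ or $t$ is kept in the cube of $x_t$. By Step 2, the expected number of times that are uncovered or kept in $\mathcal G$ is $O(p^{-2}\ell T^{1-\varepsilon'})$.

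Since $a$ is independent and uniform, $[a-1,a+n-1]$ contains such a time with probability at most $T^{-\varepsilon'+o(1)}$. Otherwise, provided the balls cover the window, $z_0,\dots,z_{n-1}$ all have leverage at most $1$ for $G^{(a)}$. The algorithm's own scan passes through the state $G^{(a)}$, and leverages only decrease afterward. A union bound over $O(\ell)$ levels, with Step 1, gives this conclusion whp at the selected level.

**Step 4: conclusion.** Round $z_1,\dots,z_{n-1}$ down to the grid. Each stays in its cube, and the square root of its leverage changes by $O(1/\ell)$. By Steps 2 and 3, the rounded window is admissible whp.

By the ergodic theorem, (T1), (T2) and independence of the mask, both its empirical measure and $\hat\mu$ tend to $\mu$ in probability. Its separation is $T^{-o(1)}$ by Lemma A.1(ii). Its score therefore tends to zero, and so does the score of the selected path $y$. Thus $\operatorname{emp}(y)\to\mu$ and $\operatorname{sep}(y)=T^{-o(1)}$ in probability.

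By Steps 1 and 2, $y$ is whp a $T^{-\tau}$-chain for any $\tau<(1-\alpha)r/D$. If $c<(1-\alpha)r/h$, such a $\tau$ can be chosen with $ch<\tau D$, and Proposition 4.1(i) proves (a). In (c), admissibility also forces a coordinate match at each time, so Proposition 4.1(ii) applies. $\square$

## D LOWER BOUND FOR EVERY IMPUTER

We prove Theorem 4.2(b). Fix the imputer, positive rationals $\sigma,v,\kappa,H,b$, a rational $\theta\in(0,1/4)$, and an integer $k$. Put
$$i=\lceil\sigma\log_2T\rceil,\qquad s=2^{-i},\qquad\delta=A_i=T^{-r\sigma+o(1)},\qquad N=\lfloor\kappa^{-1}\log(1/(\ell^2\delta))\rfloor.$$
Let $E$ be the event that $\operatorname{err}\le\theta b$ and the following hold.

**(C1)** Neither $z_0$ nor $z_{n-1}$ has another snapshot of the record within distance $\ell s$.

**(C2)** For some $B\subset\{1,\dots,n-1\}$ with $|B|\le\theta n$, the tube of Lemma A.2(ii) around $z_1,\dots,z_{n-1}$, with end radii $\ell\delta$, has volume at most $\delta^dT^{-v}$.

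**(C3)** We have $a+n\ge N$, and the $N$-step segment ending at $z_n$ has $\varphi^f_{\kappa,k}$-cost at most $HN$.

We show that under the probe, for $n=O(\ell)$ with $n\to\infty$,
$$\mathbb P(E)\le T^{r\sigma H/\kappa-v+o(1)}e^{\omega(\theta)n}, \tag{5}$$
where $\omega$ depends only on $d$ and $L$, and $\omega(\theta)\to0$ as $\theta\to0$. Condition throughout on $x_0$, $a$ and the mask.

**Step 1: few endpoints are possible.** Let $F$ be $f$ with all level-$i$ coefficients set to zero. For large $T$, the segment in (C3) is an $\ell\delta$-chain of $F$ with cost at most $(H+o(1))N$. Apply Lemma A.3 with $O(\ell^d)$ starting balls. It shows that $z_n$ lies in a set $\mathcal E(F)$ with
$$\mathrm{Leb}(\mathcal E(F))\le\delta^{d-H/\kappa}T^{o(1)}.$$

**Step 2: the data reveal two coefficients only through $z_n$.** Fix distinct level-$i$ cubes $Q,Q'$. Let $E_{Q,Q'}$ be the part of $E$ on which $z_0\in Q$ and $z_{n-1}\in Q'$. Condition on all coefficients except $\xi_Q,\xi_{Q'}$, and let $f^\circ$ be the map with these two set to zero.

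On $E_{Q,Q'}$, condition (C1) shows that the record follows $f^\circ$ except at two steps:
$$w:=z_1=f^\circ(z_0)+\delta\xi_Q,\qquad w':=z_n=(f^\circ)^{n-1}(w)+\delta\xi_{Q'}.$$
Here $z_0=(f^\circ)^ax_0$ is fixed by the conditioning. The pair defined by these formulas has density at most $(2\delta)^{-2d}$. On $E_{Q,Q'}$, the observed data, and hence the guesses $\hat z_j=\hat x_{a+j}$, are functions of $w'$ alone.

**Step 3: one guess fits few values of $w$.** Fix $w'$, and let $W$ be the set of $w$ for which $E_{Q,Q'}$ occurs. For $w\in W$, enlarge the set $B$ of (C2) to
$$B'=B\cup\{j:|z_j-\hat z_j|>b\}.$$
Then $|B'|\le2\theta n$. Put $b_j=be^{-\operatorname{dist}(j,B'^c)}$. Label $w$ by $B'$ and, for each $j\in B'$, by the grid cell of diameter $b_j$ that contains $z_j$. For $j\notin B'$, the point $z_j$ is within $b$ of $\hat z_j$. A label thus confines every $z_j$ to a set of diameter at most $2b_j$.

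Since $b_{j-1}\le eb_j$ and $f^\circ$ is $L$-Lipschitz, each cell has at most $C(d,L)$ choices given the preceding set. If $1\in B'$, the first cell has $O(b^{-d}e^{2d\theta n})$ choices. Counting also the sets $B'$, there are $O(e^{\omega(\theta)n})$ labels.

Fix one representative of a label. For every $w$ with that label, $z_1,\dots,z_{n-2}$ avoid $Q^*\cup Q'^*$. So $z_1,\dots,z_{n-1}$ is also an orbit segment of the representative's map. Both of its ends are within $O(\delta)$ of the representative's ends, by the formulas of Step 2 and the bi-Lipschitz bound. It therefore lies in the representative's tube (C2). Hence
$$\mathrm{Leb}(W)\le Ce^{\omega(\theta)n}\delta^dT^{-v}.$$

**Step 4: summation.** On $E_{Q,Q'}$, the point $w'$ lies in $\mathcal E(F)\cap V_{Q'}$, where $V_{Q'}$ is the $C\delta$-neighborhood of $F(Q')$. These neighborhoods have bounded overlap, because $\delta\le s$ and $F$ is bi-Lipschitz.

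The event also requires that the $f^\circ$-orbit of $x_0$ avoid $Q^*\cup Q'^*$ before time $a$ and lie in $Q$ at time $a$. This requirement is fixed by the conditioning, and it implies $x_a\in Q$ for all values of the two coefficients. Integrating over $(w,w')$, and then over the other level-$i$ coefficients, gives
$$\mathbb P(E_{Q,Q'}\mid F)\le C\,\mathbb P(x_a\in Q\mid F)\;\mathrm{Leb}(\mathcal E(F)\cap V_{Q'})\;\delta^{-d}T^{-v}e^{\omega(\theta)n}.$$
Summing over $Q,Q'$ and using Step 1 proves (5).

**Step 5: choice of parameters.** Take $f$ in the prevalent set on which Lemma B.2 holds and (4) holds for all instances of (5) with a negative exponent. Let a source and $c>r/h$ be given.

Choose $\sigma$ with $\sigma D>1$ and $r\sigma D<ch$. By (3), take $\kappa$ near $-\lambda_{\lceil D\rceil}$, $k$ large, and $H>\int\varphi^f_{\kappa,k}\,d\mu$, with $H/\kappa$ so close to $D$ that some rational $v$ satisfies
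$$r\sigma H/\kappa<v<ch.$$
Choose $\theta$ so small that the bound (5) is a negative power of $T$ for $n\le\lceil c+1\rceil\ell$. Finally, choose $b$ small enough for Lemma A.2(ii).

Condition (C1) holds whp by Lemma A.1(i) with $\nu=1$, since $\sigma D_1=\sigma D>1$. Condition (C2) holds whp by Lemma A.2(ii), since $v<ch$. Condition (C3) holds whp by the ergodic theorem, (T1) and (T2). But $\mathbb P(E\mid f)\to0$ by (4) and (5). Therefore $\mathbb P(\operatorname{err}\le\theta b)\to0$, which is Theorem 4.2(b) with $\gamma=\theta b$. $\square$
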